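# Lipschitz stability of solutions to parametric parabolic optimal control problems on arbitrary horizons and unbounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained optimal control problems for semilinear parabolic equations with uniformly bounded data are considered. The horizon may be infinite, and the domain is uniformly Lipschitz but may be unbounded. Two conditions are shown to imply local Lipschitz continuity of solutions in $L^\infty$, together with exponential decay of the influence of perturbations. The first is coercivity. The second is stabilizability of the linearized equation by those controls which are inactive with a margin. If the parameter contains additive perturbations of the optimality system, both conditions are necessary, even for Hölder stability with an exponent above $1/2$. For fixed stabilizability and Legendre constants, the Lipschitz constant is $O(\gamma^{-1-d/4})$, where $\gamma$ is the coercivity constant and $d$ the growth exponent of the space-time cylinder. This power is optimal for $d=1,\dots,N+1$, where $N$ is the space dimension.

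## 1 Introduction

The optimality system of a control-constrained problem is a generalized equation. Its stability is usually studied by Robinson's method [14], which transfers the question to a linear-quadratic accessory problem. One then has to pass from $L^2$, where that problem is coercive, to $L^\infty$, where the nonlinear data are smooth. For parabolic equations this step was made in [17].

On this basis, Malanowski and Tröltzsch [11, Theorem 6.5] proved that a coercivity condition (AC) implies local Lipschitz continuity of solutions in $L^\infty$. They also proved the converse under a condition (SD) of strong dependence on the parameter. Related characterizations are known for ordinary differential equations [5] and elliptic equations [12, 13]. Sufficient conditions for mixed constraints are given in [9].

All these results concern a fixed bounded domain or cylinder. The proof in [11] uses the embedding $L^\infty\subset L^2$, compactness of the control-to-state map, and solvability of the linearized state equation for every control. These tools are not available on an infinite horizon, and there the theorem itself fails (Example 7.2).

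For long horizons and large domains, the closest results are sufficient conditions. Grüne, Schaller and Schiela [7] obtain horizon-independent exponential sensitivity estimates for semilinear parabolic problems without inequality constraints. Spatial decay for linear-quadratic problems is studied in [6]. Kunisch and Priyasad [10] prove Lipschitz dependence on the initial state for control-constrained stabilization problems. Shin, Anitescu and Zavala [15] derive exponential decay of sensitivity for finite-dimensional programs on graphs from uniform second order and linear independence conditions.

The principal result of the present paper, Theorem 6.5, contains the theorem of [11] and strengthens it in four respects. It requires uniformly bounded, uniformly smooth data and a bounded reference stationary point. Neither decay of that point nor stability of the dynamics is assumed.

1. The characterization holds for every horizon $T\le\infty$ and on unbounded domains. Coercivity has to be supplemented by a stabilizability condition (AS), which is automatic for $T<\infty$. Under (SD), the pair (AC), (AS) is necessary and sufficient. It also characterizes stability that is uniform with respect to $T$.
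2. The Lipschitz estimate holds with exponential weights, so perturbations act locally in space and time.
3. Under (SD), necessity needs only a modulus of continuity $o(\sqrt\tau)$. The exponent $1/2$ cannot be included.
4. The optimal dependence of the Lipschitz constant on the coercivity constant is determined, for fixed stabilizability and Legendre constants. For a bounded domain and an arbitrary horizon it is $\gamma^{-5/4}$.

To our knowledge, no such characterization was known for constrained parabolic problems on unbounded cylinders, and items 3 and 4 are new for this class.

Several tools are borrowed. Freezing the strongly active constraints, and perturbing the problem until the constraints act as equalities, are ideas of [5, 11, 17]. Conjugation by exponential weights goes back to [2], square-root decay rates to [1], and the comparison of different $L^p$-spectra to [8]. A weighted implicit function theorem for equations appears in [7].

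Section 2 states the problem and the kernel estimates. Section 3 reduces the question to an accessory problem, which is analyzed in Section 4. Sufficiency is proved in Section 5 and necessity in Section 6. Section 7 gives examples on sharpness.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge1$, have boundary $\Gamma$, and let $0<T\le\infty$. Put
$$Q=\Omega\times(0,T),\qquad \Sigma=\Gamma\times(0,T),\qquad D=Q\cup\Sigma .$$
Let $m_0$ be the sum of the Lebesgue measure on $\Omega$ and the surface measure on $\Gamma$, and let $m=m_0\otimes dt$. The symbols $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle$ refer to $m$. For $\omega=(x,t)$ we put $|\omega|=|x|+|t|$.

For $h$ in a Banach space $H$, consider the problem

$(\mathrm P_h)$  minimize $\int_D\psi(\omega,y,u,h)\,dm$ subject to
$$y_t+Ay+a(\omega,y,u,h)=0\ \text{ in }Q,\qquad \partial_\nu y+b(\omega,y,u,h)=0\ \text{ on }\Sigma,\qquad y(0)=\chi, \tag{2.1}$$
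$$r^a\le u\le r^b\quad\text{a.e. on }D. \tag{2.2}$$

Here $Ay=-\sum D_j(a_{ij}D_iy)$, $\partial_\nu$ is the conormal derivative, and $\chi\in L^\infty(\Omega)$. Where no control acts, we put $r^a=r^b$.

**(A1)** $\Omega$ is $\mathbb R^N$ or a domain with uniformly Lipschitz boundary (minimally smooth in the sense of [16]). The coefficients $a_{ij}=a_{ji}\in L^\infty(\Omega)$ are uniformly elliptic. The numbers $d\ge0$ and $c_D$ satisfy
$$m\{\omega\in D:|\omega-\omega_0|\le\rho\}\le c_D\,\rho^d\qquad(\rho\ge1,\ \omega_0\in D).$$

One can always take $d=N+1$, and $d=1$ if $\Omega$ is bounded. In both cases $c_D$ is independent of $T$.

Since $\Omega$ has the extension property [16], the Neumann heat kernel of $A$ is nonnegative and bounded by
$$c\,t^{-N/2}e^{ct}\exp\big(-|x-x'|^2/(ct)\big), \tag{2.3}$$
see [3, Theorem 3.2.9]. Fix a sufficiently large $\lambda\ge1$. For $\varphi\in L^2(D)$, let $G\varphi$ be the weak solution of
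$$z_t+Az+\lambda z=\varphi\ \text{ in }Q,\qquad \partial_\nu z=\varphi\ \text{ on }\Sigma,\qquad z(0)=0,$$
regarded, together with its trace, as a function on $D$. The adjoint $G^*$ solves the corresponding backward problem.

A function $w>0$ on $D$ is called a *$\mu$-weight* if $|\log w(\omega)-\log w(\omega')|\le\mu|\omega-\omega'|$. In that case $1/w$ and $\min\{w,k\}$, $k>0$, are $\mu$-weights too. We write $G_w=wGw^{-1}$.

**Lemma 2.1** *There are $\mu_0>0$ and a positive integral operator $\mathcal K$, bounded from $L^r(D)$ to $L^{r'}(D)$ whenever $0\le 1/r-1/r'\le1/(N+2)$, such that for all $\mu$-weights with $\mu\le\mu_0$*
$$|G_w\varphi|\le\mathcal K|\varphi|,\qquad |(G_w-G)\varphi|\le\mu\,\mathcal K|\varphi|,\qquad |(G_w+G_{1/w}-2G)\varphi|\le\mu^2\,\mathcal K|\varphi|. \tag{2.4}$$
*The same holds for $G^*$. The constants do not depend on $T$.* ◇

**Proof** Let $j:H^1(\Omega)\to L^2(m_0)$ be the natural map. By Duhamel's formula,
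$$G\varphi(t)=\int_0^te^{-\lambda\tau}je^{-\tau A}j^*\varphi(t-\tau)\,d\tau .$$
A continuous majorant of an $H^1$-function also majorizes its trace. Hence $je^{-\tau A/2}$ is dominated by a kernel of the form (2.3). By duality so is $e^{-\tau A/2}j^*$, and therefore so is their product. Thus $G$ and $G^*$ are integral operators with kernels bounded by
$$c\,\tau^{-N/2}\exp\big(-\tau-|x-x'|^2/(c\tau)\big),\qquad\tau=|t-t'|.$$

The three operators in (2.4) multiply the kernel by at most $1$, $\mu$ and $\mu^2$ times $c\,e^{2\mu_0|\omega-\omega'|}$. For small $\mu_0$, this exponential is absorbed by one half of the exponent above. The resulting symmetric majorant defines $\mathcal K$.

A ball of radius $\rho$ has $m_0$-measure at most $c(\rho^{N-1}+\rho^N)$. So the integral of the $r$-th power of the kernel of $\mathcal K$, in either variable, is at most
$$c\int_0^\infty\tau^{-Nr/2}\big(\tau^{(N-1)/2}+\tau^{N/2}\big)e^{-\tau/2}\,d\tau .$$
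This is finite for $1\le r\le(N+2)/(N+1)$. Young's inequality for integral operators completes the proof. □

From now on, $G$ and $G^*$ act on $L^1+L^\infty$ through their kernels. Put $f=\lambda y-a$ on $Q$ and $f=-b$ on $\Sigma$, and introduce the Hamiltonian
$$\mathcal H(\omega,y,u,p,h)=\psi+pf .$$
We write $\xi=(y,u,p)$ and denote by $\nabla$ the gradient in $\xi$. A bounded pair $(y,u)$ is *feasible* if it satisfies (2.2) and $y=y_\chi+Gf(y,u,h)$, where $y_\chi(t)=e^{-t(A+\lambda)}\chi$. A triple $\xi\in L^\infty(D)^3$ is a *stationary point* if
$$y=y_\chi+G\mathcal H_p,\qquad p=G^*\mathcal H_y,\qquad 0\in\mathcal H_u+\mathcal N_{[r^a,r^b]}(u)\ \text{ a.e.}, \tag{2.5}$$
where $\mathcal N$ is the normal cone. On a bounded cylinder this is the usual optimality system. For $T=\infty$, boundedness of $p$ replaces the terminal condition.

We assume that the following holds for some $K\ge1$.

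**(A2)** $r^a,r^b\in L^\infty(D)$, and a.e. either $r^a=r^b$ or $r^b-r^a\ge1/K$.

**(A3)** For $h=h_0$ there is a stationary point $\xi_0=(y_0,u_0,p_0)$ with $\|\xi_0\|_\infty\le K$.

**(A4)** The functions $a,b,\psi$ are measurable in $\omega$ and of class $C^2$ in $(y,u)$. For $|(y,u)-(y_0,u_0)(\omega)|\le1$ and $\|h-h_0\|\le1$, the functions $a,b$ and the first and second derivatives of $a,b,\psi$ are bounded by $K$ and Lipschitz in $(y,u,h)$ with constant $K$, a.e. on $D$.

In [11], bounds of this kind are implicit in the differentiability of the optimality system between $L^\infty$-spaces. A superscript $0$ means evaluation at $(\xi_0,h_0)$. The letter $c$ denotes positive constants, possibly different at each occurrence, that depend only on *the data* $\Omega,A,d,c_D,K$.

The cost need not be finite. We therefore call a feasible $\bar\zeta=(\bar y,\bar u)$ a *local solution* if
$$\Delta J:=\int_D\big(\psi(\zeta,h)-\psi(\bar\zeta,h)\big)\,dm\ge0$$
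for all feasible $\zeta$ such that $\zeta-\bar\zeta$ is integrable and $\|\zeta-\bar\zeta\|_\infty$ is sufficiently small. On a bounded cylinder this is the usual notion.

**Lemma 2.2** *Let $\bar\xi=(\bar\zeta,\bar p)$ be stationary and $\zeta$ feasible for the same $h$, all in the neighborhood described in (A4), with $\|\bar p-p_0\|_\infty\le1$. If $e=\zeta-\bar\zeta=(z,v)$ is integrable, then*
$$\Big|\Delta J-\langle\mathcal H_u(\bar\xi,h),v\rangle-\tfrac12\langle e,\mathcal H_{\zeta\zeta}(\bar\xi,h)e\rangle\Big|\le c\|e\|_\infty\|e\|_2^2 .$$ ◇

**Proof** By Fubini's theorem,
$$\langle\bar p,f(\zeta)-f(\bar\zeta)\rangle=\langle\mathcal H_y(\bar\xi),G(f(\zeta)-f(\bar\zeta))\rangle=\langle\mathcal H_y(\bar\xi),z\rangle .$$
Hence $\Delta J=\int_D\big(\mathcal H(\zeta,\bar p)-\mathcal H(\bar\zeta,\bar p)-\mathcal H_y(\bar\xi)z\big)dm$, and Taylor's formula applies. □

## 3 An implicit function theorem with weights

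We are interested in the following three properties.

**(LC)** There are $\rho_1,\rho_2\in(0,1]$ and $\ell\ge1$ such that, for $\|h-h_0\|\le\rho_1$, there is exactly one stationary point $\xi_h$ with $\|\xi_h-\xi_0\|_\infty\le\rho_2$. The pair $(y_h,u_h)$ is a local solution, and
$$\|\xi_h-\xi_{h'}\|_\infty\le\ell\,\|h-h'\|. \tag{3.1}$$

**(WC)** Property (LC) holds and, for some $\mu>0$ and all $\mu$-weights $w$,
$$\|w(\xi_h-\xi_{h'})\|_\infty\le\ell\,\big\|w\big(\nabla\mathcal H(\xi_{h'},h)-\nabla\mathcal H(\xi_{h'},h')\big)\big\|_\infty. \tag{3.2}$$

**(HC)** Property (LC) holds with the right-hand side of (3.1) replaced by $\varpi(\|h-h'\|)$, where $\varpi$ is nondecreasing and $\varpi(\tau)=o(\sqrt\tau)$ as $\tau\to0$.

As in [11, Section 6], uniqueness refers to stationary points. Clearly (WC) ⇒ (LC) ⇒ (HC).

For $\alpha\in(0,1]$, define
$$E^\alpha=\{r^a+\alpha\le u_0\le r^b-\alpha\},\qquad M^\alpha=\{r^a<r^b,\ |\mathcal H_u^0|\le\alpha\}.$$
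On $E^\alpha$ the constraints are inactive with a margin, so $\mathcal H^0_u=0$ there and $E^\alpha\subset M^\alpha$. Off $M^\alpha$ the control is fixed or strongly active. Put
$$U(\omega)=\begin{cases}\mathbb R&\text{on }E^\alpha,\\ [r^a-u_0,\,r^b-u_0]&\text{on }M^\alpha\setminus E^\alpha,\\ \{0\}&\text{on }D\setminus M^\alpha .\end{cases}$$
Given $\delta=(\delta_1,\delta_2,\delta_3)$, the accessory system for $\eta=(z,v,q)$ is
$$(\mathrm{LO}_\delta)\qquad n:=\nabla^2\mathcal H^0\eta+\delta,\qquad z=Gn_3,\qquad q=G^*n_1,\qquad 0\in\mathcal H^0_u+n_2+\mathcal N_U(v).$$
Note that $\eta=0$ solves $(\mathrm{LO}_0)$.

**Theorem 3.1** *Suppose that $(\mathrm{LO}_\delta)$ has a unique bounded solution $\mathcal S\delta$ for every $\delta\in L^\infty(D)^3$. Suppose also that, for some $\ell_0\ge1$ and all bounded $\mu$-weights,*
$$\|w(\mathcal S\delta-\mathcal S\delta')\|_\infty\le\ell_0\|w(\delta-\delta')\|_\infty. \tag{3.3}$$
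*Let $\rho_2\le\min\{\alpha,1/\ell_0\}/c$ and $\rho_1=\rho_2/(c\ell_0)$, with $c$ sufficiently large. Then for $\|h-h_0\|\le\rho_1$ there is exactly one stationary point $\xi_h$ within distance $\rho_2$ of $\xi_0$, and (3.2) holds with $\ell=2\ell_0$.* ◇

**Proof** Let $\xi=\xi_0+\eta$ with $\|\eta\|_\infty\le\rho_2$, and put
$$\Theta_h(\eta)=\nabla\mathcal H(\xi,h)-\nabla\mathcal H^0-\nabla^2\mathcal H^0\eta .$$
We have $|v|<\alpha$ and $|\mathcal H_u(\xi,h)-\mathcal H^0_u|\le\alpha/2$. So the constraints are inactive on $E^\alpha$, while off $M^\alpha$ the inclusion in (2.5) is equivalent to $v=0$. Hence $\xi$ is stationary if and only if $\eta=\mathcal S\Theta_h(\eta)$.

By (A4), pointwise,
$$|\Theta_h(0)|\le c\rho_1,\qquad|\Theta_h(\eta)-\Theta_h(\eta')|\le c(\rho_1+\rho_2)|\eta-\eta'|\le\frac{|\eta-\eta'|}{2\ell_0}.$$
Thus $\mathcal S\Theta_h$ is a contraction of the ball of radius $\rho_2$ into itself. Next,
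$$\Theta_h(\eta_{h'})-\Theta_{h'}(\eta_{h'})=\nabla\mathcal H(\xi_{h'},h)-\nabla\mathcal H(\xi_{h'},h').$$
Applying (3.3) to the two fixed points gives (3.2) for bounded weights. For other weights, use $\min\{w,k\}$ and let $k\to\infty$. □

## 4 Lipschitz stability for accessory problems

For $S\subset D$ let $Z(S)=L^2(D)\times L^2(S)$, where functions on $S$ are extended by zero. For $\zeta=(z,v)$, put
$$B=\mathcal H^0_{\zeta\zeta},\qquad F\zeta=f^0_yz+f^0_uv,\qquad\mathcal C\zeta=z-GF\zeta .$$
We introduce two conditions.

**(AC)** (*Coercivity*) There are $\alpha,\gamma\in(0,1]$ such that $\langle\zeta,B\zeta\rangle\ge\gamma\|\zeta\|_2^2$ for all $\zeta\in Z(M^\alpha)$ with $\mathcal C\zeta=0$.

**(AS)** (*Stabilizability*) There are $\alpha\in(0,1]$ and $\beta\ge1$ such that every $e\in L^2(D)$ equals $\mathcal C\zeta$ for some $\zeta\in Z(E^\alpha)$ with $\|\zeta\|_2\le\beta\|e\|_2$.

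Both persist when $\alpha$ is decreased, so we use a common $\alpha$.

On $\ker\mathcal C$, the $W(0,T)$-norm of $z$ is bounded by $c\|\zeta\|_2$. Hence (AC) is the condition of [11].

The substitution $z=e+z'$ reduces (AS) to right-hand sides $e=G\varphi$, $\varphi\in L^2(D)$. Thus (AS) says that, for every square integrable forcing of the linearized state equation, a square integrable control supported in $E^\alpha$ keeps the state square integrable. For $T<\infty$ this holds with $v=0$, but $\beta$ may grow with $T$.

In this section and the next, we assume (AC) and (AS), and $c$ may also depend on $\beta$. Let $R:L^2(D)\to Z(E^\alpha)$ be the minimal norm right inverse of $\mathcal C$, so that $\|R\|\le\beta$.

**Lemma 4.1** *For all $\zeta\in Z(D)$,*
$$\langle\zeta,B\zeta\rangle\ge\frac\gamma2\|\zeta\|_2^2-\frac c\gamma\Big(\|\mathcal C\zeta\|_2^2+\|v\|^2_{L^2(D\setminus M^\alpha)}\Big). \tag{4.1}$$
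*Moreover, $\mathcal H^0_{uu}\ge\gamma$ a.e. on $M^\alpha$.* ◇

**Proof** Let $\zeta'=(z,1_{M^\alpha}v)$, $\zeta^\circ=\zeta'-R\mathcal C\zeta'$ and $e=\zeta-\zeta^\circ$. Then (AC) applies to $\zeta^\circ$, and
$$\|e\|_2\le c\big(\|\mathcal C\zeta\|_2+\|v\|_{L^2(D\setminus M^\alpha)}\big).$$
Expanding $\langle\zeta^\circ,(B-\gamma)\zeta^\circ\rangle\ge0$ gives
$$\langle\zeta,B\zeta\rangle\ge\gamma\|\zeta\|_2^2-c\|e\|_2(\|\zeta\|_2+\|e\|_2), \tag{4.2}$$
and (4.1) follows.

Now take $\zeta=(0,m(S)^{-1/2}1_S)$ with $S\subset M^\alpha$ and $m(S)\to0$. By Lemma 2.1, $\|\mathcal C\zeta\|_2\le c\|\zeta\|_r\to0$ for a suitable $r<2$. By (4.2), the mean of $\mathcal H^0_{uu}$ over $S$ is at least $\gamma-o(1)$. Since $m$ has no atoms, the last assertion follows. □

Fix a *Legendre constant* $\gamma_0>0$ with $\mathcal H^0_{uu}\ge\gamma_0$ on $M^\alpha$. The choice $\gamma_0=\gamma$ is always possible. Up to the end of Section 5, $c$ may also depend on $\gamma_0$.

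Put $g=(\delta_1,\delta_2)$ and $s=n_1$. Since $\mathcal C^*s=(s,0)-F^*G^*s$, system $(\mathrm{LO}_\delta)$ takes the form
$$\mathcal C\zeta=G\delta_3,\qquad B\zeta+g-\mathcal C^*s=(0,n_2),\qquad0\in\mathcal H^0_u+n_2+\mathcal N_U(v),\qquad q=G^*s. \tag{4.3}$$

**Lemma 4.2** *For each $\delta\in L^2(D)^3$, system $(\mathrm{LO}_\delta)$ has a solution in $L^2(D)^3$.* ◇

**Proof** Let $\Phi(v)=\int_D\mathcal H^0_uv\,dm$ if $v\in U$ a.e., and $\Phi(v)=\infty$ otherwise. The integrand is nonnegative, so $\Phi$ is convex and lower semicontinuous on $L^2$. It does not change when an element of $L^2(E^\alpha)$ is added to $v$. Minimize
$$\tfrac12\langle\zeta,B\zeta\rangle+\langle g,\zeta\rangle+\Phi(v)\quad\text{over}\quad\{\zeta\in Z(M^\alpha):\mathcal C\zeta=G\delta_3\}.$$
The functional is finite at $RG\delta_3$ and, by (AC), strongly convex on this set. Hence a minimizer $\zeta$ exists.

Put $s=R^*(B\zeta+g)$. For any $\zeta'\in Z(M^\alpha)$, test the variational inequality of the minimizer with $\zeta'-R\mathcal C(\zeta'-\zeta)$. This gives
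$$\langle B\zeta+g-\mathcal C^*s,\zeta'-\zeta\rangle+\Phi(v')-\Phi(v)\ge0 .$$
Varying $z'$ freely, and $v'$ on sets of finite measure, we obtain (4.3). □

The next estimate replaces the embedding $L^\infty\subset L^2$.

**Lemma 4.3** *There is $\mu_1=\sqrt\gamma/c\le\min\{\mu_0,1\}$ with the following property. Let $\eta',\eta''\in(L^2+L^\infty)^3$ solve the accessory system for $\delta',\delta''\in(L^\infty)^3$. Put $\eta=\eta'-\eta''$ and $\delta=\delta'-\delta''$. Then, for every $\mu_1$-weight $w\in L^2\cap L^\infty$,*
$$\|w\eta\|_2\le\frac c\gamma\|w\delta\|_2,\qquad\|w\eta\|_\infty\le\frac c\gamma\|w\delta\|_2+c\|w\delta\|_\infty. \tag{4.4}$$ ◇

**Proof** Let $\zeta,s,n_2,g$ denote the corresponding differences. By the definition of $U$ and monotonicity of the normal cone,
$$n_2v\le0\ \text{ on }D,\qquad n_2=0\ \text{ on }E^\alpha,\qquad v=0\ \text{ off }M^\alpha. \tag{4.5}$$
Let a tilde denote multiplication by $w$, and put $\mathcal C_w\zeta=z-G_wF\zeta$. All functions with a tilde belong to $L^2$, and (4.3) yields
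$$\mathcal C_w\tilde\zeta=G_w\tilde\delta_3,\qquad B\tilde\zeta+\tilde g-\mathcal C_{1/w}^*\tilde s=(0,\tilde n_2). \tag{4.6}$$
Write $X=\|\tilde\zeta\|_2$ and $Y=\|\tilde\delta\|_2$.

Apply $R^*$ to the second equation in (4.6). Its right-hand side is annihilated, by (4.5). Moreover, $R^*\mathcal C^*$ is the identity and $\|\mathcal C_{1/w}-\mathcal C\|\le c\mu_1$. For small $\mu_1$ we get
$$\|\tilde s\|_2\le c(X+Y). \tag{4.7}$$

Put $e=R\mathcal C\tilde\zeta$. The first equation in (4.6) gives $\|e\|_2\le c(\mu_1X+Y)$. Since (AC) applies to $\tilde\zeta-e$, we obtain from (4.5) and (4.6)
$$\begin{aligned}\gamma\|\tilde\zeta-e\|_2^2&\le\langle\tilde\zeta-2e,B\tilde\zeta\rangle+\langle e,Be\rangle\\&\le\langle\mathcal C_{1/w}(\tilde\zeta-2e),\tilde s\rangle-\langle\tilde\zeta-2e,\tilde g\rangle+c\|e\|_2^2 .\end{aligned}$$
The terms of first order in $\mu_1$ cancel. Indeed, $\mathcal Ce=\mathcal C\tilde\zeta$, so
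$$\mathcal C_{1/w}(\tilde\zeta-2e)=(\mathcal C_w+\mathcal C_{1/w}-2\mathcal C)\tilde\zeta-G_w\tilde\delta_3-2(\mathcal C_{1/w}-\mathcal C)e .$$
By (2.4), the norm of this element is at most $c(\mu_1^2X+Y)$. Together with (4.7), this gives
$$\gamma X^2\le c(\mu_1^2X^2+XY+Y^2).$$
For $c\mu_1^2\le\gamma/2$ we conclude that $X\le cY/\gamma$. Since $\|\tilde q\|_2\le c\|\tilde s\|_2$, the first estimate in (4.4) follows.

By (4.5) and the Legendre inequality, $|v|\le c(|z|+|q|+|\delta|)$ a.e. The equations for $z$ and $q$ then imply
$$|\tilde\eta|\le c\,\mathcal K|\tilde\eta|+c\|\tilde\delta\|_\infty .$$
Iterate this inequality $N+2$ times. By Lemma 2.1, $\mathcal K^{N+2}$ is bounded from $L^2$ to $L^\infty$, which gives the second estimate. □

**Theorem 4.4** *If (A1)–(A4), (AC) and (AS) hold, then the hypotheses of Theorem 3.1 are satisfied with $\mu=\mu_1/2$ and $\ell_0=c\gamma^{-1-d/4}$.* ◇

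**Proof** Let $W$ be a bounded $\mu$-weight and let $\omega_0\in D$. Apply Lemma 4.3 with $w=We^{-\mu|\omega-\omega_0|}$. By (A1),
$$\int_De^{-2\mu|\omega-\omega_0|}\,dm\le c\mu^{-d}\le c\gamma^{-d/2}.$$
Hence $W|\eta|\le c\gamma^{-1-d/4}\|W\delta\|_\infty$ a.e. on the unit ball around $\omega_0$. Countably many such balls cover $D$. This proves (3.3) for any two solutions as in Lemma 4.3, and in particular uniqueness.

For existence, let $\delta^k=\delta\,1_{\{|\omega|\le k\}}$, and let $\eta^k$ be given by Lemma 4.2. Comparison with the zero solution shows that $\{\eta^k\}$ is bounded in $L^\infty$. With $W=e^{-\mu|\omega|}$, the estimate just proved shows that $\{W\eta^k\}$ is a Cauchy sequence in $L^\infty$. The limit of $\eta^k$ solves $(\mathrm{LO}_\delta)$, by dominated convergence and closedness of the graph of $\mathcal N_U$. □

## 5 Lipschitz stability for nonlinear problems: sufficiency

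**Theorem 5.1** *If (A1)–(A4), (AC) and (AS) hold, then (WC) holds with*
$$\ell=c\gamma^{-1-d/4},\qquad\mu=\frac{\sqrt\gamma}c,\qquad\rho_2=\frac{\min\{\alpha,1/\ell\}}c,\qquad\rho_1=\frac{\rho_2}{c\ell}. \tag{5.1}$$
*Moreover, at $\bar\zeta=(y_h,u_h)$ we have $\Delta J\ge\frac\gamma8\|\zeta-\bar\zeta\|_2^2$ for all feasible $\zeta$ with $\zeta-\bar\zeta\in L^1$ and $\|\zeta-\bar\zeta\|_\infty\le\alpha\gamma/c$.* ◇

**Proof** Theorems 3.1 and 4.4 give existence, uniqueness and (3.2). Taking $w=1$ and using (A4), we get (3.1).

Let $e=\zeta-\bar\zeta=(z,v)$ with $\|e\|_\infty\le\rho$, and put $\varepsilon=\rho+\rho_1+\rho_2$. Subtracting the state equations gives $\|\mathcal Ce\|_2\le c\varepsilon\|e\|_2$. By (2.5), $\mathcal H_u(\xi_h,h)v\ge0$ a.e. Off $M^\alpha$, this product is at least $\frac\alpha2|v|\ge\frac\alpha{2\rho}v^2$. Lemma 2.2 and (4.1) now yield
$$\Delta J\ge\Big(\frac\gamma4-c\varepsilon-\frac{c\varepsilon^2}\gamma\Big)\|e\|_2^2+\Big(\frac\alpha{2\rho}-\frac c\gamma\Big)\|v\|^2_{L^2(D\setminus M^\alpha)} .$$
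Since $1/\ell\le\gamma$, the assertion follows if $\rho=\alpha\gamma/c$ and the constants in (5.1) are large enough. □

Choosing $w=e^{\mu\operatorname{dist}(\cdot,S)}$ in (3.2), we obtain:

**Corollary 5.2** *Under the assumptions of Theorem 5.1, let $h,h'$ lie within distance $\rho_1$ of $h_0$, and let the corresponding functions $a,b,\psi$ coincide for $\omega\notin S$. Then*
$$|\xi_h(\omega)-\xi_{h'}(\omega)|\le c\ell\,e^{-\mu\operatorname{dist}(\omega,S)}\|h-h'\|\quad\text{a.e. on }D .$$ ◇

## 6 Lipschitz stability for nonlinear problems: necessity

In this section, $c$ again depends only on the data. We use the strong dependence condition of [11]:

**(SD)** $H=H^0\times L^\infty(D)^3$. The components $(h^1,h^2,h^3)\in L^\infty(D)^3$ enter the problem only through the additive terms $h^1y+h^2u$ in $\psi$ and $h^3$ in $f$.

Identifying $\delta\in L^\infty(D)^3$ with $(0,\delta)\in H$, we have $\nabla\mathcal H(\xi,h+\delta)=\nabla\mathcal H(\xi,h)+\delta$.

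Assume (SD) and (HC). Let $c_*\in(0,1)$ be a sufficiently small number depending only on the data. Choose $\varepsilon,\tau>0$ such that
$$\varepsilon\le c_*\min\{\rho_1,\rho_2\},\qquad\tau\le c_*\varepsilon,\qquad\varpi(\tau)\le c_*\varepsilon,\qquad\varepsilon^2\le c_*\tau. \tag{6.1}$$
By (HC), this is achieved by $\varepsilon=\sqrt{c_*\tau}$ with $\tau$ small. Put $\Lambda=\varepsilon/\tau$. Then $\Lambda\ge1$ and $\varepsilon\Lambda\le c_*$.

Let $S$ be either of the sets $E^\varepsilon$, $M^\varepsilon$. We construct a nearby problem in which the control is free on $S$ and fixed off $S$.

- On $S$, we have $|\mathcal H^0_u|\le\varepsilon$ and, by (A2), $r^b-r^a\ge2\varepsilon$. Let $\hat u$ be the projection of $u_0$ onto $[r^a+\varepsilon,r^b-\varepsilon]$, and let $\hat n=0$.
- Off $S$, the control $u_0$ is within $\varepsilon$ of a bound. Let $\hat u$ be a nearest bound. Put $\hat n=\mathcal H^0_u+\varepsilon$ if $\hat u=r^a$, and $\hat n=\mathcal H^0_u-\varepsilon$ otherwise.

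Define
$$\hat\xi=(y_0,\hat u,p_0),\qquad\hat h=h_0+(\mathcal H^0_y,\hat n,f^0)-\nabla\mathcal H(\hat\xi,h_0).$$
Then $\nabla\mathcal H(\hat\xi,\hat h)=(\mathcal H^0_y,\hat n,f^0)$, so $\hat\xi$ is stationary for $\hat h$. The pair $(\hat\xi,\hat h)$ lies within $c\varepsilon$ of $(\xi_0,h_0)$. Hence $\hat\xi=\xi_{\hat h}$.

A hat will indicate evaluation at $(\hat\xi,\hat h)$. Consider the linear system
$$(\mathrm L_\delta)\qquad n:=\nabla^2\hat{\mathcal H}\eta+\delta,\qquad z=Gn_3,\qquad q=G^*n_1,\qquad n_2=0\text{ on }S,\qquad v=0\text{ off }S .$$
On $S$, the constraints are inactive at $\hat u$ with margin $\varepsilon$. Off $S$, either $r^a=r^b$, or they are active with $|\hat n|\ge\varepsilon$. So, as in Theorem 3.1, for $\|\eta\|_\infty,\|\delta\|_\infty\le\varepsilon/c$,
$$\hat\xi+\eta\text{ is stationary for }\hat h+\delta\iff\eta\text{ solves }(\mathrm L_{\delta+\Theta(\eta)}). \tag{6.2}$$
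Here $\Theta(\eta)$ is the Taylor remainder of $\nabla\mathcal H(\cdot,\hat h)$ at $\hat\xi$, and $|\Theta(\eta)|\le c|\eta|^2$ pointwise.

**Lemma 6.1** *For each bounded $\delta$, system $(\mathrm L_\delta)$ has a unique bounded solution, and $\|\eta\|_\infty\le2\Lambda\|\delta\|_\infty$.* ◇

**Proof** Let $\|\delta\|_\infty=\tau$ and $\eta=\xi_{\hat h+\delta}-\hat\xi$. By (6.1), we have $\|\eta\|_\infty\le c_*\varepsilon$ and $\|\Theta(\eta)\|_\infty\le\tau/2$, and (6.2) applies.

By homogeneity, for every $\delta$ there are $\eta$ and $\delta'$ such that $\eta$ solves $(\mathrm L_{\delta+\delta'})$ and
$$\|\eta\|_\infty\le\Lambda\|\delta\|_\infty,\qquad\|\delta'\|_\infty\le\tfrac12\|\delta\|_\infty .$$
Repeat this with $-\delta'$ in place of $\delta$, and sum the resulting geometric series. This gives existence and the estimate.

Suppose that $\eta$ solves $(\mathrm L_0)$ and $\|\eta\|_\infty=1$. For small $\sigma>0$, the point $\hat\xi+\sigma\eta$ is stationary for $\hat h-\Theta(\sigma\eta)$, by (6.2). Hence $\sigma\le\varpi(c\sigma^2)$, which contradicts $\varpi(\tau)=o(\sqrt\tau)$. □

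On $X^r=L^r(D)\times L^r(S)\times L^r(D)$, define
$$\hat{\mathcal M}(\zeta,s)=\big(P(\hat B\zeta-\hat{\mathcal C}^*s),\,-\hat{\mathcal C}\zeta\big),$$
where $P$ restricts the control component to $S$. This operator is bounded on every $X^r$ and self-adjoint on $X^2$. As in (4.3), system $(\mathrm L_\delta)$ is equivalent to
$$\hat{\mathcal M}(\zeta,s)=-\big(P(\delta_1,\delta_2),\,G\delta_3\big),\qquad q=G^*s. \tag{6.3}$$

**Lemma 6.2** *The operator $\hat{\mathcal M}$ is invertible on $X^2$, and the norm of its inverse is at most $c\Lambda$. Moreover, with $\hat\mu=1/(c\Lambda)$, the bounded solutions of $(\mathrm L_\delta)$ satisfy*
$$\|w\eta\|_\infty\le c\Lambda\|w\delta\|_\infty\quad\text{for all $\hat\mu$-weights }w. \tag{6.4}$$ ◇

**Proof** Substitute $z=e+z'$ in the equation $\hat{\mathcal M}(\zeta,s)=-(g,e)$. The right-hand side becomes $-(g+P\hat B(e,0),G(\hat f_ye))$, which has the form in (6.3). Since $s=n_1$, Lemma 6.1 shows that $\hat{\mathcal M}$ is invertible on $X^\infty$, with inverse of norm at most $c\Lambda$.

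By Lemma 2.1, $\|w\hat{\mathcal M}w^{-1}-\hat{\mathcal M}\|\le c\hat\mu$ on $X^\infty$. For bounded $w$ and $\phi\in X^\infty$, it follows that
$$\|w\phi\|_\infty\le c\Lambda\|w\hat{\mathcal M}\phi\|_\infty+c\Lambda\hat\mu\|w\phi\|_\infty .$$
The last term is absorbed by the choice of $\hat\mu$. Truncation removes the restriction that $w$ be bounded, and (6.4) follows from (6.3).

Let $\phi,\phi'\in X^\infty$ have bounded support. With $w=e^{\hat\mu|\omega|}$, we see that $\hat{\mathcal M}^{-1}\phi$ and $\hat{\mathcal M}^{-1}\phi'$ decay exponentially. By (A1), they belong to $X^1\cap X^\infty$. Self-adjointness therefore gives
$$|\langle\hat{\mathcal M}^{-1}\phi,\phi'\rangle|=|\langle\phi,\hat{\mathcal M}^{-1}\phi'\rangle|\le c\Lambda\|\phi\|_1\|\phi'\|_\infty .$$
Hence $\|\hat{\mathcal M}^{-1}\phi\|_1\le c\Lambda\|\phi\|_1$. By the Riesz–Thorin theorem, $\|\hat{\mathcal M}^{-1}\phi\|_2\le c\Lambda\|\phi\|_2$.

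Such $\phi$ are dense in $X^2$, so $\hat{\mathcal M}$ has a bounded right inverse there. Being self-adjoint, it is invertible. □

**Lemma 6.3** *We have $\langle\zeta,\hat B\zeta\rangle\ge0$ for all $\zeta\in Z(S)$ with $\hat{\mathcal C}\zeta=0$.* ◇

**Proof** For such $\zeta$ we have $\hat{\mathcal M}(\zeta,0)=(P\hat B\zeta,0)$. Approximate $P\hat B\zeta$ in $L^2$ by bounded functions with bounded support. By Lemma 6.2, it suffices to treat the case where $\eta=(\zeta,q)$ solves $(\mathrm L_\delta)$, with $\delta$ bounded, of bounded support, and $\delta_3=0$.

Put $\eta_\sigma=\xi_{\hat h+\sigma\delta}-\hat\xi$ and $\hat w=e^{\hat\mu|\omega|}$. Then $\|\eta_\sigma\|_\infty\to0$ as $\sigma\to0$. By (6.2) and (6.4), with $w=\min\{\hat w,k\}$,
$$\|w\eta_\sigma\|_\infty\le c\Lambda\big(\sigma\|\hat w\delta\|_\infty+\|\eta_\sigma\|_\infty\|w\eta_\sigma\|_\infty\big).$$
Absorbing the last term and letting $k\to\infty$, we get $\|\hat w\eta_\sigma\|_\infty=O(\sigma)$. A second application of (6.4) gives $\|\hat w(\eta_\sigma-\sigma\eta)\|_\infty=O(\sigma^2)$. Both estimates therefore hold in $L^1\cap L^\infty$.

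Since $\delta_3=0$, the state and control of $\hat\xi+\eta_\sigma$ are feasible for $(\mathrm P_{\hat h})$. The control increment vanishes off $S$, and $\hat{\mathcal H}_u=0$ on $S$. Local optimality of $(y_0,\hat u)$ and Lemma 2.2 yield
$$0\le\tfrac12\sigma^2\langle\zeta,\hat B\zeta\rangle+O(\sigma^3).$$ □

It remains to return to the reference point. A direct perturbation of the quadratic form would require $\varepsilon\Lambda^2$ to be small. A homotopy argument needs only the smallness of $\varepsilon\Lambda$.

**Lemma 6.4** *Conditions (AC) and (AS) hold with $\alpha=\varepsilon$, $\beta=c\Lambda$ and $\gamma=1/(c\Lambda)$.* ◇

**Proof** For $\sigma\in[0,1]$, put
$$B_\sigma=(1-\sigma)B+\sigma\hat B,\qquad\mathcal C_\sigma=(1-\sigma)\mathcal C+\sigma\hat{\mathcal C},$$
and define $\mathcal M_\sigma$ accordingly. On $X^2$ we have $\|\mathcal M_\sigma-\hat{\mathcal M}\|\le c\varepsilon$. Since $\varepsilon\Lambda\le c_*$, Lemma 6.2 gives $\|\mathcal M_\sigma^{-1}\|\le c\Lambda$.

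In particular, $\mathcal C_\sigma$ maps $Z(S)$ onto $L^2(D)$, with a right inverse of norm at most $c\Lambda$. For $S=E^\varepsilon$ and $\sigma=0$, this is (AS).

By surjectivity, the orthogonal projector $\Pi_\sigma$ of $Z(S)$ onto $\ker\mathcal C_\sigma$ is norm continuous in $\sigma$. So is the self-adjoint operator
$$\mathcal T_\sigma=\Pi_\sigma PB_\sigma\Pi_\sigma+I-\Pi_\sigma .$$
For $g\in\ker\mathcal C_\sigma$, the solution of $\mathcal M_\sigma(\zeta,s)=(g,0)$ satisfies $\mathcal T_\sigma\zeta=g$. Hence $\mathcal T_\sigma$ is invertible, and its spectrum avoids the interval $(-1/(c\Lambda),1/(c\Lambda))$.

The minimum of the spectrum is continuous in $\sigma$. By Lemma 6.3, it is nonnegative at $\sigma=1$. It is therefore at least $1/(c\Lambda)$ at $\sigma=0$. For $S=M^\varepsilon$, this is (AC). □

We can now state the principal result.

**Theorem 6.5** *Let $0<T\le\infty$ and let (A1)–(A4) hold. Then*
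$$\text{(AC) and (AS)}\ \Longrightarrow\ \text{(WC)}\ \Longrightarrow\ \text{(LC)}\ \Longrightarrow\ \text{(HC)}.$$
*If (SD) holds, these four statements are equivalent. The constants are related as follows.*

*(i) Under (AC) and (AS), property (WC) holds with the constants (5.1). In particular, $\ell=c\gamma^{-1-d/4}$, where $c$ depends only on the data, $\beta$ and $\gamma_0$.*

*(ii) Under (SD) and (LC), conditions (AC) and (AS) hold with*
$$\alpha=\frac{\min\{\rho_1,\rho_2,1/\ell\}}c,\qquad\beta=c\ell,\qquad\gamma=\frac1{c\ell},$$
*where $c$ depends only on the data.* ◇

**Proof** Theorem 5.1 gives the first implication and (i). Under (SD), Lemma 6.4 shows that (HC) implies (AC) and (AS).

For (ii), let $\varpi(\tau)=\ell\tau$. Then (6.1) is satisfied by
$$\varepsilon=c_*^2\min\{\rho_1,\rho_2,1/\ell\},\qquad\tau=c_*\varepsilon/\ell ,$$
and $\Lambda=\ell/c_*$. □

**Remark 6.6** Consider a family of problems satisfying (SD), with common data $\Omega,A,d,c_D,K$ and arbitrary horizons. By (i), with $\gamma_0=\gamma$, and by (ii), property (LC) holds with common constants if and only if (AC) and (AS) do.

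For a single problem with $T<\infty$, condition (AS) is automatic. For bounded $\Omega$ and distributed control, the equivalence of (AC) and (LC) is then Theorem 6.5 of [11]. ◇

## 7 Sharpness of the results

In the examples, $A=-\Delta$, $b=0$, $\chi=0$ and $\xi_0=0$. On $\Sigma$ we take $\psi=0$ and $r^a=r^b=0$. The parameter enters as in (SD), with $h_0=0$.

**Proposition 7.1** *Let $d\in\{1,\dots,N+1\}$, $\Omega=\mathbb R^{d-1}\times(0,1)^{N+1-d}$ and $T=\infty$. For every small $\gamma>0$ there is a linear-quadratic problem with the following properties. The constants $K,\alpha,\beta,\gamma_0$ are independent of $\gamma$, condition (AC) holds with the constant $\gamma/c$, and every constant $\ell$ in (LC) satisfies*
$$\ell\ge\gamma^{-1-d/4}/c .$$ ◇

**Proof** *Step 1: two eigenfunctions with a common peak.* We prescribe the ratio of two eigenfunctions, a device known from [4]. With $L=\gamma^{-1/2}$, define on $\mathbb R$
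$$\kappa=1+\frac L{\cosh^2t},\qquad\vartheta=1+\frac1L\int_0^t\frac1\kappa,\qquad\Psi=\frac3L\int_0^t\kappa\tanh\vartheta,$$
$$\varphi_0=\Big(\frac{\kappa e^{-\Psi}}{\cosh\vartheta}\Big)^{1/2},\qquad\varphi_1=\varphi_0\frac{\sinh\vartheta}{\sinh1},\qquad V=\frac{\varphi_0''}{\varphi_0}.$$
Since $\varphi_0^2(\sinh\vartheta)'=e^{-\Psi}/L$, we have $\big(\varphi_0^2(\sinh\vartheta)'\big)'=-3\gamma\varphi_0^2\sinh\vartheta$. Therefore
$$-\varphi_k''+V\varphi_k=3\gamma k\,\varphi_k,\qquad k=0,1 .$$
As $\varphi_0>0$, the operator $-\partial^2+V$ is nonnegative.

From $|\kappa'|+|\kappa''|\le c\kappa$ and $1\le\kappa\le2L$, the first two derivatives of $\log\varphi_0$ are bounded independently of $L$. Hence $|V|\le c$.

Next, $0\le\kappa-1/\kappa\le2L/\cosh^2t$ implies $|\Psi-3\log\cosh\vartheta|\le c$. Thus $\varphi_0\le c\sqrt\kappa/\cosh^2\vartheta$. Also, $|t|/L-1\le|\vartheta-1|\le|t|/L$. It follows that $\varphi_0,\varphi_1$ and their derivatives decay exponentially, and that
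$$|\varphi_0-\varphi_1|\le c\sqrt\kappa\,\min\{1,|t|/L\}\le c,\qquad\varphi_0(0)=\varphi_1(0)\ge\gamma^{-1/4}/c. \tag{7.1}$$

*Step 2: the problem.* Let $\mathcal A=-\Delta+\sum_{i<d}V(x_i)$ with Neumann conditions, so that $\mathcal A\ge0$. For a large $t_0$, consider on $Q$
$$y_t+(\mathcal A+1)y=u,\qquad|u|\le1,\qquad\psi=\tfrac12u^2+\tfrac12\big(V(t-t_0)-1+\gamma\big)y^2 .$$
For $\alpha=1/2$ we have $E^\alpha=M^\alpha=Q$ and $\gamma_0=1$. Condition (AS) holds with $z=e$ and $v=-f^0_ye$.

For $(z,v)\in Z(Q)\cap\ker\mathcal C$, maximal regularity and $z(0)=0$ give, in the norm of $L^2(Q)$,
$$\|v\|^2=\|z_t\|^2+\|(\mathcal A+1)z\|^2\ge\|z_t\|^2+\|z\|^2 .$$
So the quadratic form is at least $\gamma\|z\|^2$. It is also at least $\|v\|^2-c\|z\|^2$. The trace of $z=GF\zeta$ is controlled by these norms. Hence (AC) holds with the constant $\gamma/c$.

*Step 3: the perturbation.* Let only $h^1$ be nonzero. While the bounds are inactive, we have $p=-u$, and the optimality system reduces to
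$$\mathcal Ly=-h^1,\qquad\mathcal L=-\partial_t^2+V(t-t_0)+\mathcal A^2+2\mathcal A+\gamma .$$
For $k=(k_0,\dots,k_{d-1})\in\{0,1\}^d$, put $n_k=k_1+\dots+k_{d-1}$, and define
$$y=\sum_k\frac{(-1)^{k_0+n_k}}{\gamma\,(1+3k_0+6n_k+9\gamma n_k^2)}\ \varphi_{k_0}(t-t_0)\prod_{i=1}^{d-1}\varphi_{k_i}(x_i).$$
The denominators are the eigenvalues of $\mathcal L$ on the respective products. Therefore
$$\mathcal Ly=(\varphi_0-\varphi_1)(t-t_0)\prod_{i=1}^{d-1}(\varphi_0-\varphi_1)(x_i),$$
and $|\mathcal Ly|\le c$ by (7.1). On the other hand, at $t=t_0$ and $x_1=\dots=x_{d-1}=0$,
$$y=\frac{\varphi_0(0)^d}\gamma\Big(\int_0^\infty e^{-s}(1-e^{-3s})(1-e^{-6s})^{d-1}\,ds+O(\gamma)\Big)\ge\frac{\gamma^{-1-d/4}}c .$$

Multiply $y$ by a fixed smooth function of $t$ that vanishes near $0$ and equals $1$ for $t\ge1$. For large $t_0$, both estimates persist. Every sufficiently small multiple of this function yields a stationary point in the neighborhood specified in (LC). The bound on $\ell$ follows. □

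**Example 7.2** *Condition (AS) cannot be omitted, and $E^\alpha$ cannot be replaced in it by $M^\alpha$.* Let $\Omega$ be bounded, $T=\infty$, and
$$y_t-\Delta y-y=u,\qquad0\le u\le1,\qquad\psi=\tfrac12(y^2+u^2).$$
Then (AC) holds, and controls on $M^\alpha=Q$ stabilize the linearized equation. However, $E^\alpha=\emptyset$. If a constant source $\tau>0$ is added, every admissible control gives $y\ge\tau(e^t-1)$. So no bounded feasible pair exists, and (LC) fails. ◇

**Example 7.3** *In (HC), $o(\sqrt\tau)$ cannot be replaced by $O(\sqrt\tau)$.* On a bounded cylinder, let
$$y_t-\Delta y+y=u,\qquad|u|\le1,\qquad\psi=|u|^3/3 .$$
The problem is convex and satisfies (A1)–(A4). The adjoint state is a bounded linear function of $h^1$, and $u|u|=-(p+h^2)$ on $Q$ for small $h$. Hence the stationary point is unique, optimal, and Hölder continuous in $h$ with exponent $1/2$. But $\mathcal H^0_{uu}=0$, so (AC) fails by Lemma 4.1. ◇
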